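# Learning under Target Shift: Optimal Recovery of the Density Ratio from a Regression Black Box

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an algorithm must learn about a target shift in order to predict well under it. Existing theory passes from the density ratio to the test regression function. We prove a converse for bounded real outputs, with no condition on the law of the input given the output. Running any regression learner on successively thinned test samples recovers the higher conditional moments of the test output, its conditional and marginal laws, and the density ratio. The learner's rate composes with itself in each round. If the regression error is $O(n^{-\theta/2})$ with $0<\theta<1$, then the $k$-th conditional moment is learned at rate $n^{-\theta^k/2}$, and the test label law is learned in Wasserstein distance with error
$$\Big(\frac{\pi}{2}+o(1)\Big)\frac{\log(1/\theta)}{\log\log n}.$$
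Logarithmic regression rates give error $(\pi/2+o(1))/\log^* n$, and near-parametric rates give $O(\log\log n/\log n)$. Matching lower bounds show that the exponents $\theta^k$ and the constant $\pi/2$ are optimal. The results determine the largest possible gap between prediction and estimation of the shift.

**Keywords:** Learning theory, target shift, density ratio estimation, black-box reduction, empirical Bayes, Chebyshev moments

## 1 Introduction

A predictor trained on one population is often deployed on another. Importance weighting corrects the mismatch by multiplying each training loss by the ratio of the test density to the training density (Shimodaira, 2000). Under *target shift*, the law of the input given the output is the same in both populations, and this ratio is a function of the output alone (Zhang et al., 2013; Lipton et al., 2018). For continuous outputs, recovering it from unlabeled test inputs is an ill-posed inverse problem.

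Liu and Guo (2026) analyze the resulting two-stage method. They estimate the ratio under a source condition and then bound the regression error in terms of the error of the weights. An accurate ratio is therefore sufficient for prediction. The ratio, however, is only an intermediate quantity, and their analysis suggests the reverse question:

> *Can one predict well under target shift without being able to learn the shift? If not, how much of the shift does a given regression rate reveal?*

A large gap is known to be possible. With Gaussian or Poisson observations, posterior means can be learned at nearly parametric rates, while the mixing distribution can be learned only logarithmically (Kang et al., 2026). Those results rest on formulas specific to the two likelihoods. They do not say whether the gap can be arbitrarily large in other models. We show that it cannot, and we find its exact worst-case size.

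**Contributions.**

- **A black-box reduction.** We turn any learner of the test regression function into a learner of all conditional moments. The reduction uses only rejection sampling and the Chebyshev recurrence. Its population version shows that the regression function is identifiable if and only if the density ratio is.

- **Finite-sample recovery of the shift.** If the regression error is of order $\omega(n^{-1/2})$, the $k$-th conditional moment is learned at the rate given by the $k$-fold iterate of $\omega$. This yields Wasserstein guarantees for the conditional and marginal test laws, and an $L^2$ guarantee for the ratio without a source condition.

- **Matching lower bounds.** For every rate function of index below one, we construct a model in which none of these rates can be improved. In Wasserstein distance the leading constant is also exact.

**Paper organization.** Section 2 gives the setting, the algorithm and the three theorems. Section 3 compares them with earlier work and discusses their limitations. Section 4 proves them.

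## 2 Problem Setting and Main Results

Let $\mathcal X$ be a standard Borel space and $\mathcal Y=[-1,1]$. The conditional law of $X$ given $Y$, which we call the *channel*, is an arbitrary unknown Markov kernel shared by both populations. The training labels have law $p^{\rm tr}$ and the test labels have law $q$. When it exists, $\eta=\mathrm dq/\mathrm dp^{\rm tr}$ is the density ratio. We observe $n$ training pairs $(x_i,y_i)$ and $n$ test inputs $x_i'$, all independent.

For a label law $q$, let $P_q$ be the law of $X$, let $\nu_q(\cdot\mid x)$ be the conditional law of $Y$, and let $f_q(x)=\mathbb E_q[Y\mid X=x]$. The excess squared loss of a predictor $f$ is $\|f-f_q\|_{P_q}^2$, where $\|\cdot\|_P$ denotes the $L^2(P)$ norm. With the Chebyshev polynomials $T_k(\cos t)=\cos kt$, put
$$g_k(x)=\mathbb E_q[T_k(Y)\mid X=x],\qquad \mu_k=\int T_k\,\mathrm dq .$$
Thus $g_0=1$, $g_1=f_q$ and $|g_k|\le1$. Since $y^k$ is a convex combination of $T_0,\dots,T_k$, bounds for $g_1,\dots,g_k$ carry over to $\mathbb E_q[Y^k\mid X]$. We write $W_1$ for the Wasserstein-1 distance and $\operatorname{clip}$ for projection onto $[-1,1]$.

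### 2.1 Our Estimation Methods

Fix $a\in(0,1/2]$ and consider the tilted label laws
$$q_k=\frac{1+aT_k}{1+a\mu_k}\,q,\qquad k\ge0 ,$$
so that $q_0=q$. Bayes' rule and the identity $2yT_k=T_{k+1}+T_{k-1}$ give
$$P_{q_k}=\frac{1+ag_k}{1+a\mu_k}\,P_q,\qquad\quad g_{k+1}=\frac2a\Big[(1+ag_k)f_{q_k}-g_1\Big]-g_{k-1}\quad(k\ge1). \tag{1}$$

The first relation says that, once $g_k$ is known, thinning the test inputs produces a sample from a new target shift. No test labels are needed. The second says that the regression function of this new problem reveals $g_{k+1}$.

In practice $g_k$ is known only up to some error $\varepsilon$, so the thinned sample is slightly contaminated. We give the learner only about $\varepsilon^{-2}$ points, which is too few for it to detect the contamination. To describe its accuracy on such a sample, we use the following notion.

**Definition 1 (Rate functions).** A *rate function of index* $\theta\in(0,1]$ is a continuous, strictly increasing map $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=0$, $\omega(1)=1$ and
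$$\omega(ct)\le c^\theta\omega(t)\qquad(c\ge1,\ t\ge0).$$
Its $k$-fold iterate is denoted by $\omega_k$. For $\theta<1$, its *depth* is
$$D_n=\min\{k\ge 0:\ \omega_k(n^{-1/2})\ge1/2\}.$$

The definition implies $\omega(t)\ge t^\theta\ge t$ on $[0,1]$. For $\theta<1$ it follows that $D_n=O(\log\log n)$, and continuity at zero gives $D_n\to\infty$. Here are three examples, with $\beta>0$, defined on $(0,1]$ and continued by $t^\theta$ for $t>1$:

- *Polynomial:* $\omega(t)=t^\theta$ with $\theta<1$. Then $D_n=\log\log n/\log(1/\theta)+O(1)$.
- *Logarithmic:* $\omega(t)=(1+(2\beta)^{-1}\log(1/t))^{-\beta}$, of index $1/2$. Then $D_n=\log^*n+O(1)$, where $\log^*$ is the iterated logarithm.
- *Near-parametric:* $\omega(t)=t(1+\beta^{-1}\log(1/t))^{\beta}$, of index $1$.

The algorithm takes a learner, a rate function $\omega$, and constants $L\ge1$ and $b\ge0$ describing its accuracy (Assumption 1 below). It also takes a number of rounds $K\ge1$ and a confidence level $\delta\in(0,1)$. Let $R$ be the smallest odd integer that is at least $32\log(2K/\delta)$, and set
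$$M=\Big\lfloor\frac{n}{200KR}\Big\rfloor,\qquad \Lambda=\frac{700LK^b}{a},\qquad \varepsilon_0=M^{-1/2},\qquad \varepsilon_{k+1}=\Lambda\,\omega(\varepsilon_k),\qquad m_k=\lceil(64\varepsilon_k)^{-2}\rceil .$$
We assume $M\ge1$. Then $\varepsilon_1\ge\varepsilon_0$, so $(\varepsilon_k)$ is nondecreasing and $m_k\le M$.

Form $KR$ disjoint batches, each containing $M$ training pairs and $100M$ test inputs. At least $n/2$ test inputs are left over. Put $\widehat g_0=1$. For $k=0,\dots,K-1$, use $R$ fresh batches as follows.

1. In each batch, accept each test input $x$ independently with probability $(1+a\widehat g_k(x))/(1+a)$.
2. Run the learner on $m_k$ training pairs and the first $m_k$ accepted inputs. If too few are accepted, the batch returns the zero function.
3. Let $\widehat f_k$ be the pointwise median of the $R$ returned functions. Set $\widehat g_1=\widehat f_0$ and, for $k\ge1$,
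$$\widehat g_{k+1}=\operatorname{clip}\Big(\frac2a\big[(1+a\widehat g_k)\widehat f_k-\widehat g_1\big]-\widehat g_{k-1}\Big).$$

We next convert moments into distributions. Put $\lambda_j=\frac{j\pi}{2(K+1)}\cot\frac{j\pi}{2(K+1)}\in(0,1]$ for $1\le j\le K$. For $z\in\mathbb R^K$, let $\sigma_z$ be the image under $t\mapsto\cos t$ of the signed measure
$$\frac1\pi\Big(1+2\sum_{j=1}^K\lambda_jz_j\cos jt\Big)\mathrm dt\quad\text{on }[0,\pi].$$
Truncate the distribution function of $\sigma_z$ to $[0,1]$ and rearrange it increasingly on $[-1,1]$. This defines a probability law $\Gamma(z)$ on $[-1,1]$, possibly with atoms at the endpoints. Let $\widehat\mu_j$ be the average of $\widehat g_j$ over the leftover test inputs, and define
$$\widehat\nu(\cdot\mid x)=\Gamma\big(\widehat g_1(x),\dots,\widehat g_K(x)\big),\qquad \widehat q=\Gamma(\widehat\mu_1,\dots,\widehat\mu_K).$$

Finally, given a bound $\eta\le B$, let $\widehat\eta$ minimize
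$$\frac1n\sum_{i=1}^nu(y_i)^2-2\sum_{j=0}^Kc_j\widehat\mu_j\qquad\text{over }u=\sum_{j=0}^Kc_jT_j\text{ with }\|u\|_\infty\le2B. \tag{2}$$

### 2.2 Main Results

Our assumption concerns the learner, which may be randomized.

**Assumption 1 (Accuracy of the learner).** For all $k\ge0$ and $m\ge1$, given $m$ training pairs and $m$ independent inputs from $P_{q_k}$, the learner returns a function $f\colon\mathcal X\to[-1,1]$ that satisfies
$$\|f-f_{q_k}\|_{P_{q_k}}\le L(k+1)^b\,\omega(m^{-1/2})$$
with probability at least $15/16$.

If $\eta\le B$, any learner with this rate uniformly over ratios bounded by $3B$ qualifies. The tilt size $a$ may be arbitrarily small. The factor $(k+1)^b$ allows guarantees whose constants grow polynomially with a smoothness norm of the ratio.

**Remark (Identifiability).** Relation (1) already settles the qualitative question. Suppose that $q\ne q'$ but $P_q=P_{q'}$. Moments determine a law on $[-1,1]$, so there is a smallest $k\ge0$ with $g_{k+1}\ne g'_{k+1}$ in $L^2(P_q)$. By (1), $P_{q_k}=P_{q_k'}$ and $f_{q_k}\ne f_{q_k'}$. Tilting preserves boundedness of the ratio. Hence, *for a fixed training distribution and within the class of bounded ratios, the test input law determines the regression function if and only if it determines the ratio.*

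The first theorem makes this quantitative.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta/2$, for all $1\le k\le K$,*
$$\|\widehat g_k-g_k\|_{P_q}\le\varepsilon_k\le20\sqrt{KR}\,\Lambda^k\,\omega_k(n^{-1/2}).$$

For example, a regression rate $n^{-\theta/2}$ gives the conditional variance at rate $n^{-\theta^2/2}$ and the $k$-th conditional moment at rate $n^{-\theta^k/2}$.

Letting $K$ grow recovers the whole shift. Write $E_j(\eta)$ for the error of best uniform approximation of $\eta$ by polynomials of degree at most $j$. By Jackson's theorem, $E_j(\eta)=O(j^{-s})$ when $\eta$ is $s$-Hölder. Put
$$\mathcal W=\max\Big\{W_1(\widehat q,q),\ \big\|W_1\big(\widehat\nu(\cdot\mid x),\nu_q(\cdot\mid x)\big)\big\|_{P_q}\Big\}.$$

**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$,*
$$\mathcal W\le\frac{\pi}{2(K+1)}+3\varepsilon_K,\qquad \|\widehat\eta-\eta\|_{p^{\rm tr}}\le E_K(\eta)+8B\sqrt{K\varepsilon_K}, \tag{3}$$
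*where the second bound requires $\eta\le B$. Take $\delta=1/n$, and for the statements about $\widehat\eta$ below suppose also that $E_j(\eta)\le Hj^{-s}$ for all $j\ge1$.*

1. *If $\omega$ has index $\theta<1$, the choice $K=D_n-2-\lceil\sqrt{D_n}\rceil$ gives*
$$\mathcal W\le\frac{\pi/2+o(1)}{D_n},\qquad \|\widehat\eta-\eta\|_{p^{\rm tr}}\le\frac{H+o(1)}{D_n^{\,s}}.$$

2. *If $\omega$ is near-parametric, the choice $K=\lfloor\log n/(4(b+\beta+1)\log\log n)\rfloor$ gives*
$$\mathcal W=O\Big(\frac{\log\log n}{\log n}\Big),\qquad \|\widehat\eta-\eta\|_{p^{\rm tr}}=O\Big(\Big(\frac{\log\log n}{\log n}\Big)^{s}\Big).$$

*The $o(\cdot)$ and $O(\cdot)$ terms depend only on $a,b,L,\omega$ and, for $\widehat\eta$, on $B,H,s$.*

Composing the rate with itself might seem an artifact of the algorithm, which discards most of its data in later rounds. The next theorem shows that the loss is unavoidable.

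**Theorem 3.** *Let $\omega$ have index $\theta<1$. There are a channel, a training label law and a learner such that Assumption 1 holds for every test label law $q$, with $b=0$ and a single constant $L$. Moreover, the following bounds hold for all estimators, including those that know the channel and the training law.*

1. *For every $k\ge1$ and infinitely many $n$, there is a ratio with values in $[3/4,5/4]$ under which, with probability at least $1/4$,*
$$\|\widehat g_k-g_k\|_{P_q}\ge\omega_k(n^{-1/2})/26 .$$

2. *For every $c<\pi/2$ there is $B<\infty$ with the following property. For all large $n$, there is a ratio bounded by $B$ under which, with probability at least $1/4$,*
$$W_1(\widehat q,q)\ge c/D_n .$$
*The same statement holds for $\|W_1(\widehat\nu(\cdot\mid x),\nu_q(\cdot\mid x))\|_{P_q}$.*

3. *For every $s,H>0$ and all large $n$, there is a ratio $\eta\le2$ with $E_j(\eta)\le Hj^{-s}$ for all $j\ge1$ under which, with probability at least $1/4$,*
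$$\|\widehat\eta-\eta\|_{p^{\rm tr}}\ge\tfrac12HD_n^{-s}.$$

*For near-parametric $\omega$ with $\beta\ge3/2$, the theorem holds with part 1 omitted and $D_n$ replaced by $\log n/\log\log n$.*

For the three examples, Theorems 1 and 2 give the following guarantees.

| Regression error | $k$-th conditional moment | Conditional and marginal laws in $W_1$ |
|---|---|---|
| $n^{-1/2}(\log n)^\beta$ | $n^{-1/2}(\log n)^{k\beta}$ | $O(\log\log n/\log n)$ |
| $n^{-\theta/2}$ | $n^{-\theta^k/2}$ | $(\frac\pi2+o(1))\log(1/\theta)/\log\log n$ |
| $(\log n)^{-\beta}$ | $(\log\cdots\log n)^{-\beta}$, with $k$ logarithms | $(\frac\pi2+o(1))/\log^*n$ |

The last two rows are optimal. The last entry of the first row is optimal in order when $\beta\ge3/2$.

## 3 Related Work and Discussions

### 3.1 Density Ratio Estimation and Identifiability

Methods for continuous target shift usually solve an integral equation for the ratio. They use kernel mean matching (Zhang et al., 2013), Tikhonov regularization (Kim et al., 2024), spectral filters (Liu and Guo, 2026) or sieves (Liu, Wang and Han, 2026). Identification typically comes from a source condition or from completeness of $Y$ given $X$.

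Individual functionals, such as the mean of a mixing distribution, can sometimes be estimated without identifying the distribution (Greenshtein, 2024). The Remark in Section 2.2 shows that the regression function offers no such escape. If a nonzero bounded $h$ has $\mathbb E_{p^{\rm tr}}[h(Y)\mid X]=0$, then the ratios $1\pm\epsilon h$ give the same input law for small $\epsilon$. Consistent prediction over all bounded ratios is then impossible.

The black box of Lipton et al. (2018) is a fixed predictor with an invertible confusion matrix. Ours is a learning algorithm, and no invertibility is assumed.

### 3.2 Posterior Means and Deconvolution

With a known channel, our regression problem is the empirical Bayes problem of Robbins (1956). For the Gaussian channel and compactly supported priors, Polyanskiy and Wu (2021) and Chen and Wu (2026) show that the optimal squared error is of order $n^{-1}(\log n/\log\log n)^2$. Assumption 1 therefore holds in that model with a near-parametric rate. Xie (2026) shows that Gaussian posterior quantiles admit only logarithmic rates.

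The closest work is that of Kang et al. (2026). For the Gaussian and Poisson channels with bounded priors, they find the optimal rates for each posterior moment. By polynomial approximation they also obtain the rate $\log\log n/\log n$ for Lipschitz functionals. Their logarithmic factors for moments are sharper than ours in those two models. Theorem 2 shows that the rate $\log\log n/\log n$ follows from near-parametric regression alone, for every channel, known or unknown. To our knowledge, neither this implication nor the law for slower regression rates has appeared before.

Several ingredients are borrowed:

- Relation (1) is a case of the prior perturbation formula of Polyanskiy and Wu (2021, equation (24)), who use it for lower bounds.
- In Gaussian noise, higher conditional moments follow from the conditional mean by differentiating in $x$ (see Dytso et al., 2023). Tilting replaces that operation here.
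- Rejection sampling as a reduction for black-box learners appears in Zadrozny et al. (2003).
- Recovery in $W_1$ from moments follows Kong and Valiant (2017) and Musco et al. (2024). We use the latter's weighted bound on Chebyshev coefficients.
- The constant $\pi/2$ comes from Favard (1937) and Akhiezer and Krein (1937). Its sharpness for algebraic approximation is due to Nikol'skii (1946).

The new step is to feed the learner's output back as a sampling rule, with sample sizes matched to the current error.

### 3.3 Discussions on Our Results

Take $\omega(t)=t^\theta$ in Theorem 3. The regression error is then $O(n^{-\theta/2})$, with $\theta$ as close to one as we wish. Yet the minimax error for the ratio over the class $E_j(\eta)\le Hj^{-s}$ is of order $(\log\log n)^{-s}$. An analysis that bounds prediction error by the error of the weights can thus be doubly exponentially pessimistic in sample size. Theorem 2 shows that this is the worst case.

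Theorem 2 also converts deconvolution lower bounds into regression lower bounds. Suppose that, for some channel, every estimator of $q$ has worst-case $W_1$ error at least $c/\log\log n$ with fixed positive probability. Then no learner attains the rate $n^{-\theta/2}$ uniformly over label laws for any $\theta>e^{-2c/\pi}$.

The results have several limitations.

- The learner must succeed at the tilts of $q$. A source condition need not survive tilting, so a guarantee proved under one does not automatically give Assumption 1.
- The algorithm needs the learner's rate as input, and its finite-sample constants are large. We do not determine the optimal constant for near-parametric rates.
- Bounded outputs cannot simply be dropped. Let $X=Y+Z$, where $Z$ is independent of $Y$, and let both $Z$ and the training label have density proportional to $(\sin(y/4)/y)^4$. The characteristic function $\varphi_Z$ is nonzero exactly on $(-1,1)$. Hence the input law determines $\mathbb E[Ye^{\mathrm isX}]=-\mathrm i\varphi_Y'(s)\varphi_Z(s)$ for all $s$, and so determines the regression function. Nevertheless, the ratios $1\pm\frac12\cos3y$ give the same input law.

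## 4 Proofs of Main Results

We first analyze one round of the algorithm, then pass from moments to distributions, and finally construct the extremal channels. The cited tools are stated in Section 4.4.

### 4.1 Proof of Theorem 1

Write $P=P_q$ and $L'=LK^b$. Fix $k<K$ and condition on the earlier rounds, so that $\widehat g_0,\dots,\widehat g_k$ are fixed functions with values in $[-1,1]$. The inputs accepted in round $k$ have law $\widehat P_k\propto(1+a\widehat g_k)P$. Our first proposition bounds the contamination.

**Proposition 1.** *We have $\chi^2(\widehat P_k\,\|\,P_{q_k})\le3\|\widehat g_k-g_k\|_P^2$.*

*Proof.* Put $u=1+ag_k$ and $d=a(\widehat g_k-g_k)$. Let $Z=\int u\,\mathrm dP$, $\bar d=\int d\,\mathrm dP$ and $\widehat Z=Z+\bar d$. Then $u$, $Z$ and $\widehat Z$ lie in $[1/2,3/2]$. With respect to $P$, the density of $\widehat P_k-P_{q_k}$ is $(d-\bar du/Z)/\widehat Z$. Therefore
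$$\chi^2(\widehat P_k\,\|\,P_{q_k})=\frac{1}{\widehat Z^2}\Big(Z\int\frac{d^2}{u}\,\mathrm dP-\bar d^{\,2}\Big)\le12\|d\|_P^2\le3\|\widehat g_k-g_k\|_P^2.\qquad\blacksquare$$

The next proposition shows that the learner tolerates this contamination.

**Proposition 2.** *If $\|\widehat g_k-g_k\|_P\le\varepsilon_k\le1/64$, then with conditional probability at least $1-\delta/(2K)$,*
$$\|\widehat f_k-f_{q_k}\|_P\le222L'\omega(\varepsilon_k).$$

*Proof.* Put $e=64L'\omega(\varepsilon_k)$, and call a batch *good* if its output is within $e$ of $f_{q_k}$ in $L^2(P_{q_k})$. Since $m_k^{-1/2}\le64\varepsilon_k$, the error bound of Assumption 1 at sample size $m_k$ is at most $e$.

Extend the test inputs of a batch to an infinite independent sequence. The first $m_k$ accepted inputs are then independent with law $\widehat P_k$. There are three contributions to the probability that the batch is not good.

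- On an exact sample from $P_{q_k}$, the learner fails with probability at most $1/16$.
- We have $m_k\le2(64\varepsilon_k)^{-2}$. Proposition 1 and Lemma 2 bound the total variation distance between $\widehat P_k^{\otimes m_k}$ and $P_{q_k}^{\otimes m_k}$ by $(3/4096)^{1/2}\le1/32$.
- The acceptance probability is at least $1/3$, so the expected number of inputs needed is at most $3M$. By Markov's inequality, more than $100M$ are needed with probability at most $1/32$.

Thus the batches are independently good with probability at least $7/8$. By Hoeffding's inequality, at least $3R/4$ are good, except with probability $e^{-R/32}\le\delta/(2K)$.

Work on this event, and let $f^{(1)},\dots,f^{(R)}$ be the outputs. At each $x$, at least $R/2$ outputs are as far from $f_{q_k}(x)$ as the median is. At least $R/4$ of these are good. Hence
$$|\widehat f_k(x)-f_{q_k}(x)|^2\le\frac4R\sum_{i\text{ good}}|f^{(i)}(x)-f_{q_k}(x)|^2 .$$
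Integration gives $\|\widehat f_k-f_{q_k}\|_{P_{q_k}}\le2e$. Finally, $\mathrm dP/\mathrm dP_{q_k}\le3$ and $128\sqrt3\le222$. $\blacksquare$

**Proof of Theorem 1.** We argue by induction, starting from $\widehat g_0=g_0$. Suppose that $\|\widehat g_j-g_j\|_P\le\varepsilon_j$ for all $j\le k$.

If $\varepsilon_k>1/64$, then $\varepsilon_{k+1}\ge\Lambda/64>2$, and the next bound is trivial. Otherwise we apply Proposition 2. For $k=0$ it gives the next bound directly. For $k\ge1$, relation (1) shows that the error of $\widehat g_{k+1}$ before clipping is
$$\frac2a\Big[(1+a\widehat g_k)(\widehat f_k-f_{q_k})+af_{q_k}(\widehat g_k-g_k)-(\widehat g_1-g_1)\Big]-(\widehat g_{k-1}-g_{k-1}).$$
Clipping cannot increase the error. Since $(\varepsilon_j)$ is nondecreasing and $\varepsilon_k\le\omega(\varepsilon_k)$,
$$\|\widehat g_{k+1}-g_{k+1}\|_P\le\frac{666L'}{a}\,\omega(\varepsilon_k)+\Big(3+\frac2a\Big)\varepsilon_k\le\Lambda\omega(\varepsilon_k)=\varepsilon_{k+1}.$$
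A union bound over the $K$ rounds proves the first inequality. The second follows by induction from $\varepsilon_0\le20\sqrt{KR}\,n^{-1/2}$ and $\omega(ct)\le c\,\omega(t)$ for $c\ge1$. $\blacksquare$

### 4.2 Proof of Theorem 2

We begin with the deterministic error of the map $\Gamma$.

**Proposition 3.** *Let $\nu$ be a probability law on $[-1,1]$ and $v_j=\int T_j\,\mathrm d\nu$. For every $z\in\mathbb R^K$,*
$$W_1(\Gamma(z),\nu)\le\frac{\pi}{2(K+1)}+\Big(\sum_{j=1}^K\frac{(z_j-v_j)^2}{j^2}\Big)^{1/2}.$$

*Proof.* Let $\phi$ be 1-Lipschitz on $[-1,1]$. The function $u(t)=\phi(\cos t)$ is even and satisfies $|u'(t)|\le|\sin t|$ almost everywhere. Let $c_j=\frac2\pi\int_0^\pi u(t)\cos jt\,\mathrm dt$. Parseval's identity gives
$$\sum_{j\ge1}j^2c_j^2=\frac2\pi\int_0^\pi u'(t)^2\,\mathrm dt\le1 .$$
The definition of $\sigma_z$ and Lemma 1 give, respectively,
$$\int\phi\,\mathrm d\sigma_z=\frac{c_0}2+\sum_{j=1}^K\lambda_jc_jz_j,\qquad \Big|\int\phi\,\mathrm d\nu-\frac{c_0}2-\sum_{j=1}^K\lambda_jc_jv_j\Big|\le\frac{\pi}{2(K+1)}.$$
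By the Cauchy–Schwarz inequality, $\int\phi\,\mathrm d(\sigma_z-\nu)$ is at most the claimed bound.

Both measures have total mass one. Integration by parts therefore identifies the supremum over $\phi$ with the $L^1[-1,1]$ distance between their distribution functions. Truncation does not increase this distance, and by Lemma 3 neither does rearrangement. For probability laws, this distance is $W_1$. $\blacksquare$

**Proof of Theorem 2.** Let $\tau_j=\int T_j\,\mathrm dp^{\rm tr}$ and $\widehat\tau_j=n^{-1}\sum_iT_j(y_i)$. The leftover inputs are independent of the functions $\widehat g_j$. By Hoeffding's inequality, the bounds
$$\Big|\widehat\mu_j-\int\widehat g_j\,\mathrm dP\Big|\le\varepsilon_0\quad(1\le j\le K),\qquad |\widehat\tau_j-\tau_j|\le\varepsilon_0\quad(1\le j\le2K)$$
all hold except with probability at most $6Ke^{-n/(4M)}\le6Ke^{-50KR}\le\delta/2$.

Intersect this event with that of Theorem 1. Then $|\widehat\mu_j-\mu_j|\le2\varepsilon_K$ for $j\le K$. Apply Proposition 3 to $q$ and to each $\nu_q(\cdot\mid x)$. Since $2(\sum_j j^{-2})^{1/2}<3$, the first bound in (3) follows.

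For the ratio, note that $B\ge1$. The population version of the objective (2) is
$$\int u^2\,\mathrm dp^{\rm tr}-2\int u\,\mathrm dq=\|u-\eta\|_{p^{\rm tr}}^2-\|\eta\|_{p^{\rm tr}}^2.$$
For feasible $u$, the Chebyshev coefficients of $u$ are bounded by $4B$, and those of $u^2$ by $8B^2$. The empirical and population objectives therefore differ by at most
$$2K\cdot8B^2\varepsilon_K+2K\cdot4B\cdot2\varepsilon_K\le32B^2K\varepsilon_K .$$
The best uniform approximant of $\eta$ is feasible because $E_K(\eta)\le B$. Comparing it with $\widehat\eta$ gives $\|\widehat\eta-\eta\|_{p^{\rm tr}}^2\le E_K(\eta)^2+64B^2K\varepsilon_K$. This proves (3).

It remains to show that, for both choices of $K$, the quantity $\varepsilon_K$ decays faster than every power of $1/K$. In both cases $M=n^{1-o(1)}$.

*Index $\theta<1$.* Put $t_k=\omega_k(n^{-1/2})$. For large $n$ we have $\varepsilon_0\le n^{-\theta/2}\le t_1$. Induction using $\omega(ct)\le c^\theta\omega(t)$ gives
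$$\varepsilon_k\le\Lambda^{1/(1-\theta)}t_{k+1}.$$
Also $t_k\le t_{k+1}^{1/\theta}$ and $t_{D_n-1}<1/2$. Going back $\lceil\sqrt{D_n}\rceil$ steps from $D_n-1$ yields
$$\varepsilon_K\le\Lambda^{1/(1-\theta)}\,2^{-\theta^{-\sqrt{D_n}}}.$$
As $\Lambda$ is polynomial in $K$ and $K\sim D_n$, part 1 follows.

*Near-parametric rates.* For $t\ge n^{-1/2}$ and large $n$, we have $\Lambda\omega(t)\le t(\log n)^{b+\beta+1}$. Hence $\varepsilon_K\le n^{1/4}\varepsilon_0=n^{-1/4+o(1)}$, which proves part 2. $\blacksquare$

### 4.3 Proof of Theorem 3

Let $\mathcal X=[0,\pi]$ carry the uniform probability measure, and write $\|\cdot\|$ for its $L^2$ norm. Let $p^{\rm tr}$ be the law of $\cos t$ for $t$ uniform on $[0,\pi]$. Given positive numbers with $\rho_0=1$ and $\rho_{j+1}\le\rho_j/8$, define the channel density
$$p(x\mid y)=1+2\sum_{j\ge1}\rho_jT_j(y)\cos jx\ \in[1/2,3/2].$$
Under a label law $q$, the input density is $p_q$ and the regression function is $f_q=A_q/p_q$, where
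$$p_q(x)=1+2\sum_{j\ge1}\rho_j\mu_j\cos jx,\qquad A_q(x)=\mu_1+\sum_{j\ge1}\rho_j(\mu_{j+1}+\mu_{j-1})\cos jx. \tag{4}$$
For two label laws $q_\pm$ with moments $\mu_j^\pm$, it follows that
$$\chi^2(P_{q_+}\,\|\,P_{q_-})\le4\sum_{j\ge1}\rho_j^2(\mu_j^+-\mu_j^-)^2. \tag{5}$$

We use two sequences.

- **Index $\theta<1$.** Choose $\rho_1\in(0,1/8]$ with $\rho_1^{1/\theta-1}\le1/8$, and set $\rho_{j+1}=\omega^{-1}(\rho_j)$ for $j\ge1$. Then $\rho_{j+1}\le\rho_j^{1/\theta}\le\rho_j/8$. Put $N_n=D_n+2$.
- **Near-parametric.** Set $\rho_j=8^{-j}/j!$ and $N_n=\lceil\log n/\log\log n\rceil$.

In both cases,
$$n\rho_{N_n}^2\to0. \tag{6}$$
In the first case, $\omega_{D_n}(n^{-1/2})\ge1/2>\rho_1=\omega_{D_n}(\rho_{D_n+1})$. Hence $\rho_{D_n+1}<n^{-1/2}$ and $\rho_{N_n}\le n^{-1/(2\theta)}$. In the second case, (6) follows from $\log N_n!\sim\log n$.

We first construct the learner. It does not use the sequence $(\rho_j)$.

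**Proposition 4.** *For either channel there is a learner which, from $m$ training pairs and $m$ test inputs, returns $f$ with $\mathbb E\|f-f_q\|_{P_q}^2\le C\omega(m^{-1/2})^2$ for every $q$. The constant $C$ depends only on the channel and $\omega$.*

*Proof.* Let $J=\lceil\log(em)\rceil$. For $1\le j\le J+1$, put
$$\widetilde\rho_j=\frac2m\sum_iT_j(y_i)\cos jx_i,\qquad \widetilde h_j=\frac1m\sum_i\cos jx_i' .$$
These are unbiased for $\rho_j$ and $h_j=\rho_j\mu_j$, with variances at most $4/m$. Set $\widetilde\mu_0=1$. For $j\ge1$, set $\widetilde\mu_j=\operatorname{clip}(\widetilde h_j/\widetilde\rho_j)$ if $\widetilde\rho_j>0$, and $\widetilde\mu_j=0$ otherwise. Separating the cases $|\widetilde\rho_j-\rho_j|\le\rho_j/2$ and $|\widetilde\rho_j-\rho_j|>\rho_j/2$ gives
$$|\widetilde\mu_j-\mu_j|\le\min\Big\{2,\ \frac{4(|\widetilde h_j-h_j|+|\widetilde\rho_j-\rho_j|)}{\rho_j}\Big\}.$$
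Consequently, $\mathbb E(\widetilde\mu_j-\mu_j)^2\le C\min\{1,(m\rho_j^2)^{-1}\}$.

Define $\widetilde p$ and $\widetilde A$ by substituting these estimates into (4) and summing over $j\le J$. Return $f=\operatorname{clip}(\widetilde A/\max\{\widetilde p,1/2\})$. Since $p_q\ge1/2$ and $|f_q|\le1$,
$$|f-f_q|\le2|\widetilde A-A_q|+2|\widetilde p-p_q| .$$

Now apply Parseval's identity. The omitted frequencies contribute $O(1/m)$. At each retained frequency $j\ge1$, the errors in $\widetilde\rho_j$, $\widetilde\mu_j$ and $\widetilde\mu_{j-1}$ contribute $O(1/m)$. Only the errors in $\widetilde\mu_{j+1}$ and in the constant term remain, so
$$\mathbb E\|f-f_q\|_{P_q}^2\le C\Big(\frac Jm+S\Big),\qquad S=\sum_{j\ge0}\rho_j^2\min\Big\{1,\frac{1}{m\rho_{j+1}^2}\Big\}.$$

For the factorial sequence, $S\le\sum_{j\le J}64(j+1)^2/m+1/m=O(J^3/m)$. This suffices when $\beta\ge3/2$.

For $\theta<1$, put $t=m^{-1/2}$. Both $J/m$ and the term $j=0$ are $O(t^{2\theta})$, hence $O(\omega(t)^2)$. For $j\ge1$, use $\rho_j=\omega(\rho_{j+1})$.

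- If $\rho_{j+1}\le t$, then $\rho_j\le\omega(t)$. These terms sum to at most $\frac{64}{63}\omega(t)^2$.
- If $\rho_{j+1}>t$, then $\rho_j\le(\rho_{j+1}/t)^\theta\omega(t)$, so the term is at most $(t/\rho_{j+1})^{2-2\theta}\omega(t)^2$. These terms sum to at most $\omega(t)^2/(1-8^{2\theta-2})$. $\blacksquare$

The next proposition supplies moment-matching laws with the optimal separation.

**Proposition 5.** *For every $c'<\pi$ there is $B<\infty$ with the following property. For all large $N$, there are laws $q_\pm$ with ratios at most $B$ such that $\mu_j^+=\mu_j^-$ for $j<N$ and $W_1(q_+,q_-)\ge c'/N$.*

*Proof.* Fix positive integers $d$ and $\ell$. Let $w(t)$ be proportional to $\sin^{2d}t$, with mean one on $[0,\pi]$. Let
$$\Phi(s)=1+2\sum_{1\le i<\ell}(1-i/\ell)\cos is$$
be the Fejér kernel, so that $0\le\Phi\le\ell$. With $N'=N+2d$, define
$$\eta_+(\cos t)=w(t)\Phi(N't),\qquad \eta_-(\cos t)=w(t)\Phi(N't+\pi).$$
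Each is nonnegative and differs from $w$ only at frequencies at least $N$. Thus both are density ratios, bounded by $B=\ell\|w\|_\infty$, and their moments of order below $N$ agree.

We have $\Phi(s)-\Phi(s+\pi)=\Psi'(s)$, where
$$\Psi(s)=4\sum_{i<\ell,\ i\text{ odd}}\Big(1-\frac i\ell\Big)\frac{\sin is}{i}$$
is a Fejér mean of $\pi\operatorname{sgn}(\sin s)$. Integrate by parts twice, using $\Psi(0)=0$ and the fact that $\Psi$ has a bounded antiderivative. Uniformly in $t\in[0,\pi]$, this gives
$$G(t):=\frac1\pi\int_0^t(\eta_+-\eta_-)(\cos s)\,\mathrm ds=\frac{w(t)\Psi(N't)}{\pi N'}+O(N^{-2}).$$
Since $W_1(q_+,q_-)=\int_0^\pi|G(t)|\sin t\,\mathrm dt$, averaging over the periods of $\Psi(N't)$ yields
$$\lim_{N\to\infty}N\,W_1(q_+,q_-)=\Big(\frac1\pi\int_0^\pi w(t)\sin t\,\mathrm dt\Big)\Big(\frac1{2\pi}\int_0^{2\pi}|\Psi(s)|\,\mathrm ds\Big).$$
The first factor tends to $1$ as $d\to\infty$, because $w$ concentrates at $\pi/2$. The second tends to $\pi$ as $\ell\to\infty$, by $L^1$ convergence of Fejér means. Choose $d$ and $\ell$ so that the product exceeds $c'$. $\blacksquare$

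**Proof of Theorem 3.** Proposition 4 and Markov's inequality give Assumption 1. Each lower bound compares two test laws. The training sample has the same distribution under both, so by Lemma 2 it suffices to control the test samples.

*Part 1.* For $I>k$, take $\eta_\pm=1\pm T_I/4$ and $n=\lceil\rho_I^{-2}\rceil$. By (5), $n\chi^2\le n\rho_I^2/4\le1/2$. The two samples are therefore within total variation distance $1/2$.

The input densities are $p_\pm=1\pm\frac14\rho_I\cos Ix$. The identity $2T_kT_I=T_{I-k}+T_{I+k}$ gives
$$g_k^\pm p_\pm=\rho_k\cos kx\pm\tfrac18\big(\rho_{I-k}\cos(I-k)x+\rho_{I+k}\cos(I+k)x\big).$$
Since $|g_k^\pm-g_k^\pm p_\pm|\le\rho_I/4$ and $\rho_I\le\rho_{I-k}/8$,
$$\|g_k^+-g_k^-\|\ge\frac{\rho_{I-k}}{4\sqrt2}-\frac{\rho_I}{2}\ge\frac{\rho_{I-k}}9 .$$
Both $L^2(P_{q_\pm})$ norms are at least $\|\cdot\|/\sqrt2$, and $18\sqrt2<26$. Hence no function has error below $\rho_{I-k}/26$ under both laws. Finally, $\rho_{I-k}=\omega_k(\rho_I)\ge\omega_k(n^{-1/2})$. Apply Lemma 2 for each $I>k$.

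*Part 2.* Choose $c'\in(2c,\pi)$ and take the laws of Proposition 5 with $N=N_n$. By (5) and (6), $n\chi^2\le17n\rho_{N_n}^2\to0$. No law is within $W_1$ distance less than $c'/(2N_n)$ of both $q_+$ and $q_-$. Lemma 2 gives the bound for $\widehat q$.

For a conditional estimate $\widehat\nu$, let $e_\pm$ be its errors under the two laws. If $\phi$ is 1-Lipschitz with $\phi(0)=0$, then $h(x)=\int\phi(y)\,\widehat\nu(\mathrm dy\mid x)$ satisfies
$$|h|\le1,\qquad \Big|\int\phi\,\mathrm dq_\pm-\int h\,\mathrm dP_{q_\pm}\Big|\le e_\pm .$$
Taking the supremum over $\phi$ gives
$$e_++e_-\ge W_1(q_+,q_-)-2\,\mathrm{TV}(P_{q_+},P_{q_-})\ge c'/N_n-o(n^{-1/2}).$$
Lemma 2 applies again.

*Part 3.* Take $N=N_n$ and $\eta_\pm=1\pm HN^{-s}T_N$. For large $n$ these are density ratios bounded by $2$, and $E_j(\eta_\pm)\le Hj^{-s}$ for every $j\ge1$. By (5) and (6), $n\chi^2\to0$. Their $L^2(p^{\rm tr})$ distance is $\sqrt2HN^{-s}$. Lemma 2 gives error at least $HN_n^{-s}/\sqrt2$ with probability at least $1/4$ under one of them.

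Since $N_n\sim D_n$ for the first channel and $N_n\sim\log n/\log\log n$ for the second, all the claims follow. $\blacksquare$

### 4.4 Auxiliary Lemmas

**Lemma 1** (Favard, 1937; Akhiezer and Krein, 1937). *Let $u$ be even, $2\pi$-periodic and 1-Lipschitz, with Fourier series $c_0/2+\sum_{j\ge1}c_j\cos jt$. With $\lambda_j$ as in Section 2.1,*
$$\sup_t\Big|u(t)-\frac{c_0}2-\sum_{j=1}^K\lambda_jc_j\cos jt\Big|\le\frac{\pi}{2(K+1)}.$$

**Lemma 2** (Tsybakov, 2009, Chapter 2). *For probability measures $P$ and $P'$,*
$$\mathrm{TV}(P^{\otimes m},P'^{\otimes m})^2\le\tfrac m2\chi^2(P\,\|\,P').$$
*If two probability measures $Q_\pm$ satisfy $\mathrm{TV}(Q_+,Q_-)\le1/2$, then $\min\{Q_+(A_+),Q_-(A_-)\}\le3/4$ for all disjoint events $A_\pm$.*

**Lemma 3** (see Chernozhukov et al., 2009). *Let $F$ and $G$ be bounded measurable functions on a compact interval, with $F$ nondecreasing. The increasing rearrangement $G^\uparrow$ satisfies $\|G^\uparrow-F\|_{L^1}\le\|G-F\|_{L^1}$.*
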